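# Causal Models Are a Complete Class for Fast Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner that fits a distribution and must adapt by gradient descent after an unknown intervention on the underlying causal model. Bengio et al. (2020) conjectured that the causal model adapts fastest. Le Priol et al. (2021) found two-variable examples where an anticausal model is faster. We show that the conjecture holds for causal models *as a class*, on every graph. To any smooth model we associate a causal model, its *twin*. With a distillation term in its loss, the twin has a learning curve no higher than the original after every single-node intervention, up to the order of the learning rate. For small interventions and plain SGD we obtain an exact characterization. Either a model is causal to first order and no other model dominates it, or its twin is strictly faster on every intervention. We then compute the fastest of all models, for any bounded law of small interventions and any number of parameters, and find that it is causal. No other graph or choice of latent variables gives the same characterization, apart from a known ambiguity.

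## 1 INTRODUCTION

An intervention changes one mechanism of a causal model and leaves the others intact. A learner whose modules match these mechanisms should therefore have little to relearn. Bengio et al. (2020) built a research program on this idea: optimize a learner for its speed of adaptation, and the causal structure should emerge.

Le Priol et al. (2021) tested the premise on two variables, measuring speed by the distance that the parameters must travel. For categorical variables, the causal model wins after an intervention on the cause, but the anticausal model can win after an intervention on the effect. This leaves the program without a foundation, since optimizing for speed might lead to a non-causal model.

Their comparison fixes one parametrization for each graph. Yet the speed of SGD depends on the parametrization as much as on the graph, and a meta-learner can change both. We therefore ask:

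*Among all models, can one that ignores the causal structure be the best choice for adapting to interventions?*

**Contributions.** We answer this question for arbitrary graphs, discrete or continuous variables, and arbitrary smooth architectures.

- We build the *causal twin* of a model. With an anchored loss, it follows the learning curve of the model minus the error on the parts of the distribution that did not change. This holds for interventions of any size (Theorem 1).
- For small interventions and plain SGD, the undominated models are exactly those that are causal to first order. Every other model is strictly slower than its twin on every intervention (Theorem 2).
- We find the fastest model on average in closed form. It is causal for every parameter budget, and nearly fastest models are nearly causal (Theorem 3).
- These properties single out the true graph, and the latent causal variables up to a known ambiguity (Theorem 4).

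All four results concern the log-likelihood along the optimization path, rather than an upper bound or a proxy.

## 2 RELATED WORK

Bengio et al. (2020) justified their conjecture by observing that unchanged causal modules receive zero expected gradient. Le Priol et al. (2021) replaced parameter counting with parameter distance, and Lin et al. (2023) extended their comparison to a third variable. Scherrer et al. (2022) compared causal and monolithic networks empirically. Other experiments show that the ranking of two graphs depends on their parametrization (Li et al., 2022) and on the law of the data and interventions (Schwabe et al., 2025). Tamim (2026) studies training time in additive noise models. These works compare specific models, whereas we compare all smooth models at once.

Closest in spirit, Richens and Everitt (2024) recover a causal model from an agent's near-optimal policies under known interventions on given variables. Our learner is told neither the intervention nor its target, and we study its adaptation from samples. In causal representation learning, soft interventions identify a variable only up to its surrounding parents (Varıcı et al., 2023; Jin and Syrgkanis, 2023). The same ambiguity appears in Theorem 4.

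Several of our tools are classical. Complete classes are due to Wald (1950). We use the orthogonal decomposition of scores from semiparametric statistics (Tsiatis, 2006), the tangent kernel (Jacot et al., 2018), the linearization of SGD near an optimum (see Mandt et al., 2017), and pinching inequalities (Bhatia, 1997). Discarding the off-diagonal part of a linear estimator is familiar from minimax theory (Donoho et al., 1990). Our anchored loss adapts the distillation loss of Li and Hoiem (2016). Square-root formulas for optimal gains appear in tracking (Benveniste, 1987), and Park and Oliva (2019) meta-learn such gains.

## 3 BACKGROUND

**Reference and Transfer Distributions.** The variables $Z=(Z_1,\dots,Z_n)$ take values in standard Borel spaces, and none is constant. They are numbered in a topological order of a directed acyclic graph $G$. We write $\mathrm{pa}(i)$ for the parents of $i$ and $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. The reference distribution has a positive density
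$$p(z)=\prod_i p(z_i\mid z_{\mathrm{pa}(i)})$$
with respect to a product of $\sigma$-finite measures.

An *intervention on $i$* replaces the $i$-th factor with any conditional density $p^*(z_i\mid z_{\mathrm{pa}(i)})$, giving a transfer distribution $p^*$. We assume $\mathrm{KL}(p^*\|p)<\infty$ and call $\varepsilon=\int|p^*-p|\le 2$ the *size* of the intervention. The learner may observe $Z$ through an unknown injective map. This changes neither likelihood ratios nor gradients, so we write everything in terms of $Z$.

**Models.** A *model* is a family of positive densities $p_\theta$, $\theta\in\mathbb R^d$, with $p_0=p$. We assume that $\log p_\theta(z)$ has continuous derivatives of orders one to three in $\theta$, bounded uniformly in $(\theta,z)$. We assume neither convexity nor identifiability. The categorical models of Le Priol et al. qualify. On a finite space, so does any smooth network whose weights are smoothly clipped outside a large ball.

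A model is *causal* if it has the form $\prod_i p_{\theta_i}(z_i\mid z_{\mathrm{pa}(i)})$ with separate parameters $\theta_i$.

**Adaptation.** Starting from $\theta^{(0)}=0$, SGD receives independent samples $Z^{(t)}\sim p^*$ and updates
$$\theta^{(t+1)}=\theta^{(t)}+\gamma\nabla\log p_{\theta^{(t)}}(Z^{(t)}).$$
The *learning curve* is $\ell_t=\mathbb E\,\mathrm{KL}(p^*\|p_{\theta^{(t)}})$. Following Bengio et al., we score an episode of length $T$ by its online log-likelihood. We take $T$ geometric with mean $1/(2\gamma)$ and subtract the score of the frozen reference. This defines the *speed*
$$V_\gamma=\mathbb E\sum_{t<T}\log\frac{p_{\theta^{(t)}}(Z^{(t)})}{p(Z^{(t)})}=\sum_{t\ge0}(1-2\gamma)^t(\ell_0-\ell_t).$$
Rescaling $\theta$ multiplies the effective learning rate by any constant, so comparing all models includes tuning this constant.

## 4 A KERNEL PERSPECTIVE

Let $\mathcal H$ be the space of mean-zero functions in $L^2(p)$. The scores of a model are $s_a=\partial_a\log p_\theta|_{\theta=0}\in\mathcal H$. Its *kernel* is the operator
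$$K=\sum_{a=1}^d s_a\otimes s_a,\qquad\text{where }(u\otimes u)f=\langle u,f\rangle u.$$
Throughout, "kernel" means the kernel of some model. We write $\|K\|$ for the operator norm and $\|K\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

Each mechanism has its own subspace
$$\mathcal T_i=\{f(z_{\mathrm{fa}(i)})\in\mathcal H:\ \mathbb E_p[f\mid Z_{\mathrm{pa}(i)}]=0\}.$$
These subspaces are mutually orthogonal. After an intervention on $i$, the function $p^*/p-1$ lies in $\mathcal T_i$ whenever it is square integrable. Let $P_i$ be the orthogonal projection on $\mathcal T_i$, and define
$$\tilde K=\sum_i P_iKP_i .$$

We call a model or its kernel **modular** if $K=\tilde K$. This is what we mean by causal to first order. Equivalently, the model has the same kernel as a causal model. Equivalently again, after a rotation of the parameter space, each score lies in a single $\mathcal T_i$ (Appendix A).

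The kernel determines the speed for *small* interventions, those whose $\chi^2$ divergence is of the order of $1/\mathbb E T$.

**Proposition 1.** *Fix a model and $M>0$. As $\gamma\to0$, uniformly over interventions $p^*=p(1+\sqrt\gamma\,\psi)$ with $\|\psi\|\le M$, we have $V_\gamma=V(K,\psi)+o(1)$, where*
$$V(K,\psi)=\tfrac14\langle\psi,K(I+K)^{-1}\psi\rangle-\tfrac18\operatorname{tr}\big[K^2(I+K)^{-1}\big].\tag{1}$$

The proof is in Appendix B. When the eigenvalues of $K$ are large, the first term is close to $(\|\psi\|^2-\delta)/4$, where $\delta=\langle\psi,K^{-1}\psi\rangle$ is the rescaled squared distance to the optimum. The second is then roughly $-\operatorname{tr}K/8$, and $\operatorname{tr}K$ is the mean squared norm of the gradient. These are the two quantities in the convergence bound used by Le Priol et al.

## 5 INTERVENTIONS OF ANY SIZE

### 5.1 Definitions

**Causal twin.** Take $n$ copies of a model, and use copy $j$ only for mechanism $j$:
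$$\tilde p_{\theta_1,\dots,\theta_n}(z)=\prod_j p_{\theta_j}(z_j\mid z_{\mathrm{pa}(j)}).$$
Each factor is the conditional of the joint distribution $p_{\theta_j}$. The twin is a causal model, and its kernel is $\tilde K$.

**Anchored loss.** The *plain twin* is trained on its own log-likelihood. In the *anchored twin*, copy $j$ is instead trained on
$$-\log p_{\theta_j}(z_j\mid z_{<j})+\sum_{k\ne j}\mathrm{KL}\big(p(Z_k\mid z_{<k})\,\big\|\,p_{\theta_j}(Z_k\mid z_{<k})\big).\tag{2}$$
The copy learns its own variable from the sample and is held to the reference on the others. This loss does not depend on the target of the intervention.

**Interference.** An intervention on $i$ changes neither the law of $Z_{\mathrm{pa}(i)}$ nor the conditional law of $Z$ given $Z_{\mathrm{fa}(i)}$. We call *interference* the error that a model makes on these two unchanged parts:
$$\mathrm{Int}(\theta)=\mathrm{KL}\big(p^*(Z_{\mathrm{pa}(i)})\|p_\theta(Z_{\mathrm{pa}(i)})\big)+\mathbb E_{p^*}\mathrm{KL}\big(p^*(\cdot\mid Z_{\mathrm{fa}(i)})\|p_\theta(\cdot\mid Z_{\mathrm{fa}(i)})\big)\ge0.$$

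### 5.2 Learning Curves after Intervention

By an *optimizer* we mean a deterministic rule that computes the next iterate from past gradients, and does not move while these are all zero. Momentum methods and Adam are examples. Let $\ell_t^{\mathrm{twin}}$ be the learning curve of the anchored twin.

**Theorem 1.** *Consider any model and any intervention on any node.*

*(a) Run the same optimizer with population gradients on the model and on each copy of its anchored twin. If $\vartheta^{(t)}$ are the iterates of the model, then at every step*
$$\ell_t-\ell_t^{\mathrm{twin}}=\mathrm{Int}(\vartheta^{(t)})\ge0 .$$

*(b) Run SGD on both with the same step $\gamma\le1/(1+\|K\|)$. For every $\tau>0$ there are constants $c,c'\ge 0$, depending only on the model, $G$ and $\tau$, such that for all $t\le\tau/\gamma$,*
$$\ell_t-\ell_t^{\mathrm{twin}}\ \ge\ \mathrm{Int}(\vartheta^{(t)})+\gamma^2t\,\big(c-c'(\varepsilon+\sqrt\gamma)\big).$$
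*Here $\vartheta^{(t)}$ are the iterates of population gradient descent with step $\gamma$. If the model is not modular, then $c>0$.*

See Appendix C for the proof. For any intervention, the twin saves the interference, up to a possible loss of $O(\gamma)$. If the model is not modular and $\varepsilon+\sqrt\gamma$ is below a fixed threshold, the twin is strictly better at every step $1\le t\le\tau/\gamma$. Part (b) also holds for averaged SGD, with $c=0$ and $\vartheta^{(t)}$ replaced by its average.

## 6 SMALL INTERVENTIONS

In this section we drop the anchors. All models are trained by plain SGD on their log-likelihood, and we compare them through the limiting speed (1). Proofs are in Appendices D and E.

### 6.1 A Complete Class

**Theorem 2.** *(a) For every kernel $K$, every node $i$ and every $\psi\in\mathcal T_i$,*
$$V(\tilde K,\psi)\ \ge\ V(K,\psi)+\frac{\|K-\tilde K\|_{\mathrm{HS}}^2}{8(1+\|K\|)^3}.$$

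*(b) If $K$ is modular and $K'\ne K$ is any other kernel, then $V(K',\psi)<V(K,\psi)$ for some bounded $\psi$ in some $\mathcal T_i$.*

Call a kernel *undominated* if no other kernel is at least as fast on all $\psi\in\bigcup_i\mathcal T_i$. The theorem says:

> *The undominated kernels are exactly those of causal models.*

The margin in (a) does not depend on the intervention. By Proposition 1, a non-modular model is therefore strictly slower than its plain twin, simultaneously for all interventions with $\|\psi\|\le M$, once $\gamma$ is small enough. The same class of kernels is undominated when episodes have a fixed length (Appendix D.4).

### 6.2 The Fastest Model

A meta-learner maximizes the average speed over a law of interventions. Let $\psi$ be a random element of $\bigcup_i\mathcal T_i$, uniformly bounded as a function of $z$. Its law is otherwise arbitrary. Define
$$C=\mathbb E[\psi\otimes\psi],\qquad K_*=(I+2C)^{1/2}-I .$$
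Both operators satisfy $A=\sum_iP_iAP_i$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the positive eigenvalues of $K_*$, padded with zeros if needed.

**Theorem 3.** *(a) For every kernel $K$,*
$$\mathbb E\,V(K,\psi)=\tfrac18\operatorname{tr}K_*^2-\tfrac18\operatorname{tr}\big[(K-K_*)(I+K)^{-1}(K-K_*)\big].$$

*(b) Among all models with $d$ parameters, the largest average speed is $\frac18\sum_{a\le d}\kappa_a^2$, and a causal model attains it. If $\kappa_d>\kappa_{d+1}$, every model that attains it is modular.*

*(c) If the average speed of $K$ is within $\alpha$ of the supremum over all models, then*
$$\|K-\tilde K\|_{\mathrm{HS}}^2\le\|K-K_*\|_{\mathrm{HS}}^2\le8\alpha(1+\|K\|).$$

Part (b) shows that the advantage of causal models does not come from the extra parameters of the twin. It also says when the criterion of Bengio et al. can be trusted. If the parametrization of each candidate graph is fully tuned for speed, the true graph is never beaten, however the interventions are divided between causes and effects. In part (c) the learner is given no graph and no variables, and speed alone forces it to become modular.

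### 6.3 No Other Structure Works

Twins and modularity can be defined for any candidate structure. The next result shows that Theorem 2 is specific to the true one. Let $\mathrm{sur}(i)$ consist of $i$ and those parents of $i$ that are also parents of all its children.

**Theorem 4.** *(a) Let $G'$ be another acyclic graph on $Z$ over which $p$ factorizes. The twin along $G'$ is at least as fast as the original, for every model and every $\psi\in\bigcup_i\mathcal T_i$, if and only if $G'$ contains every directed edge of $G$.*

*(b) Let $Z'=(Z'_1,\dots,Z'_m)$ be an invertible measurable encoding of $Z$ whose reference law satisfies the assumptions of Section 3 for a graph $G'$. Suppose that the modular kernels of $(Z',G')$ are exactly the undominated kernels. Then $m=n$ and, after relabeling, $G'=G$. Moreover $Z'_{\mathrm{sur}(i)}$ and $Z_{\mathrm{sur}(i)}$ are almost surely functions of each other, for every $i$.*

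Neither part assumes faithfulness.

## 7 CATEGORICAL AND NORMAL VARIABLES

We return to the two families studied by Le Priol et al.

**Categorical variables.** Let $X\to Y$ take values in $\{\pm1\}$, with $p(x,y)=(1+rxy)/4$ and $0<|r|<1$. Put $b=\sqrt{1-r^2}$. An orthonormal basis of $\mathcal H$ is given by $x\in\mathcal T_X$ and $(y-rx)/b,\ (xy-r)/b\in\mathcal T_Y$. Up to a factor $1/2$, the kernel of the tabular anticausal model is
$$y\otimes y+\tfrac12(x-ry)^{\otimes2}+\tfrac12(xy-r)^{\otimes2}
=\frac12\begin{pmatrix}1+r^4&rb(1+r^2)&0\\ rb(1+r^2)&b^2(2+r^2)&0\\0&0&b^2\end{pmatrix}.$$
It is not modular, and its twin keeps only the diagonal. In the same units, the tabular causal model has kernel $\operatorname{diag}(1,b^2/2,b^2/2)$. The distances $\langle\psi,K^{-1}\psi\rangle$ are as follows.

| | cause, $\psi=x$ | effect, $\psi=y-rx$ |
|---|---|---|
| tabular causal | $1$ | $2$ |
| tabular anticausal | $2+r^2$ | $1+r^4$ |
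| twin of the anticausal | $2/(1+r^4)$ | $2/(2+r^2)$ |

The first two rows reproduce the reversal found by Le Priol et al. The third is a causal model that is closer than the anticausal model in both cases, with the same mean squared gradient.

**Normal variables.** Let $Z$ follow a linear Gaussian structural model with scalar or vector nodes and nondegenerate noise. A *shift* adds a constant to one structural equation. Consider models that keep the reference covariance and whose mean is affine in $\theta$. Their gradients are unbounded, but here we need no limit and no anchors.

**Proposition 2.** *For every such model, every shift, every step with $\gamma\|K\|\le2$ and every $\beta\in(0,1)$, the regret $\sum_t\beta^t\ell_t$ of the plain twin is at most that of the model. The inequality is strict unless the model is modular.*

The proof is in Appendix D.5.

## Conclusion

A given causal model can be slower than a given anticausal model. But for small interventions, every model that is not causal to first order is beaten on all interventions by a causal model, and optimizing for speed leads to the causal decomposition. For large interventions, the anchored twin removes interference exactly with population gradients, and up to $O(\gamma)$ with SGD.

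Two limitations remain. We have not characterized the undominated models for large interventions, where the kernel changes during adaptation. We have also counted samples rather than computation, and the conditionals that define a twin may be expensive to evaluate. Can a twin be approximated at the cost of the original model?

## A MECHANISMS AND KERNELS

Write $E_A=\mathbb E_p[\,\cdot\mid Z_A]$. Then $P_i=E_{\mathrm{fa}(i)}-E_{\mathrm{pa}(i)}$. We also use the mutually orthogonal projections
$$Q_i=E_{\{1,\dots,i\}}-E_{\{1,\dots,i-1\}}.$$
Since $p(z_i\mid z_{<i})=p(z_i\mid z_{\mathrm{pa}(i)})$, the space $\mathcal T_i$ lies in the range of $Q_i$. Hence the $\mathcal T_i$ are mutually orthogonal. Bounded functions are dense in $\mathcal T_i$, because $P_i$ preserves boundedness.

Define $S:\mathbb R^d\to\mathcal H$ by $Sv=\sum_av_as_a$. Then $K=SS^*$, and $S^*S$ is the Fisher matrix.

**Lemma 1.** *(i) All conditional log-densities of $p_\theta$ have bounded derivatives of orders one to three. At $\theta=0$, the scores of $p_\theta(z_i\mid z_{\mathrm{pa}(i)})$ and $p_\theta(z_i\mid z_{<i})$ are $P_is$ and $Q_is$. In particular the twin is a model with kernel $\tilde K$.*

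*(ii) Every positive semidefinite operator on $\mathcal H$ of rank at most $d$ whose range consists of bounded functions is the kernel of a model with $d$ parameters. If it is modular, this model can be chosen causal.*

*(iii) A model is modular if and only if, after a rotation of $\mathbb R^d$, each score lies in some $\mathcal T_i$. Causal models are modular.*

*Proof.* (i) The ratio $p_\theta/p$ and its first three derivatives are bounded locally in $\theta$, so we may differentiate under integrals. The derivatives of $\log p_\theta(z_A)$ are then polynomials in conditional expectations, under $p_\theta$, of products of derivatives of $\log p_\theta(z)$. They are therefore bounded. The first derivative at $0$ is $E_As$. A conditional log-density is a difference of two such terms.

(ii) Diagonalize the operator as $\sum_ak_a\,e_a\otimes e_a$ with $k_a>0$, and take $p_\theta\propto p\exp(\sum_a\theta_a\sqrt{k_a}\,e_a)$. The derivatives of the log-normalizer are cumulants of bounded variables, so this is a model. In the modular case, choose each $e_a$ in some $\mathcal T_i$. Tilt the $i$-th factor of $p$ by the corresponding terms and normalize each factor separately.

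(iii) Rotations preserve $K$, so the condition is sufficient. Conversely, if $K$ is modular, choose the $e_a$ as in (ii). The vectors $v_a=S^*e_a/\sqrt{k_a}$ are orthonormal and $Sv_a=\sqrt{k_a}\,e_a$. Complete them with an orthonormal basis of $\ker S$. Finally, in a causal model the scores of $\theta_i$ lie in $\mathcal T_i$ by (i). ∎

Differentiating under the integral also gives the information identities at $\theta=0$:
$$\mathbb E_p\nabla^2\log p_\theta(Z)=-S^*S,\qquad \mathbb E_p\nabla^2\log p_\theta(Z_i\mid Z_{\mathrm{pa}(i)})=-S^*P_iS .$$

## B OPTIMIZATION ANALYSIS

### B.1 An Expansion for SGD

We treat a general update $g(\theta,z)\in\mathbb R^d$ and a general evaluation loss $f(\theta,z)\in\mathbb R$. Assume that $g$ and its first two derivatives are bounded, and that the first three derivatives of $f$ are bounded. Assume also
$$f(0,\cdot)=0,\qquad\mathbb E_pg(0,Z)=0,\qquad\mathbb E_p\nabla f(0,Z)=0.$$
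Define three matrices at $\theta=0$:
$$F=-\mathbb E_p\nabla g,\qquad\Sigma=\mathbb E_p[gg^\top],\qquad H=\mathbb E_p\nabla^2f .$$
Let $h(\theta)=\mathbb E_{p^*}g(\theta,Z)$ and $L(\theta)=\mathbb E_{p^*}f(\theta,Z)$. Starting from $0$, consider
$$\theta^{(t+1)}=\theta^{(t)}+\gamma g(\theta^{(t)},Z^{(t)}),\qquad\vartheta^{(t+1)}=\vartheta^{(t)}+\gamma h(\vartheta^{(t)}).$$

**Lemma 2.** *Let $\gamma\le1$ and $\gamma t\le\tau$. Put $W_r=(I-\gamma F)^r$, $v_t=\gamma\sum_{r<t}W_rh(0)$ and $\eta=\varepsilon+\sqrt\gamma$. Then*
$$L(\vartheta^{(t)})=\nabla L(0)^\top v_t+\tfrac12v_t^\top Hv_t+O(\varepsilon^3),\tag{3}$$
$$\mathbb EL(\theta^{(t)})=L(\vartheta^{(t)})+\frac{\gamma^2}2\sum_{r<t}\operatorname{tr}(HW_r\Sigma W_r^\top)+O(\gamma^2t\,\eta).\tag{4}$$
*The constants depend only on $\tau$, $d$ and the bounds on $f$ and $g$.*

*Proof.* We repeatedly use Grönwall's inequality: if $x_k\le a+c\gamma\sum_{r<k}x_r$ for all $k\le t$, then $x_k\le ae^{c\tau}$. All indices below are at most $t$. Put $\sigma=\gamma\sqrt t$, and note that $\sigma\le\sqrt{\tau\gamma}=O(\eta)$.

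Replacing $p$ by $p^*$ changes the expectation of a bounded function by $O(\varepsilon)$. Hence $h(0)$ and $\nabla L(0)$ are $O(\varepsilon)$, and
$$\nabla h(0)=-F+O(\varepsilon),\quad\nabla^2L(0)=H+O(\varepsilon),\quad\operatorname{Cov}_{p^*}g(0,Z)=\Sigma+O(\varepsilon).$$

*Population path.* Since $h$ is Lipschitz, Grönwall gives $\vartheta^{(k)}=O(\varepsilon)$. Therefore $h(\vartheta^{(k)})=h(0)-F\vartheta^{(k)}+O(\varepsilon^2)$. A second application gives $\vartheta^{(t)}=v_t+O(\varepsilon^2)$. Taylor's formula yields (3).

*Size of the fluctuations.* Let $\Delta_k=\theta^{(k)}-\vartheta^{(k)}$ and $\zeta_r=g(\theta^{(r)},Z^{(r)})-h(\theta^{(r)})$. Then
$$\Delta_k=\gamma\sum_{r<k}\big(h(\theta^{(r)})-h(\vartheta^{(r)})\big)+\gamma\sum_{r<k}\zeta_r .\tag{5}$$
The $\zeta_r$ are bounded martingale differences. By Azuma's inequality in each coordinate, the last term has $L^4$ norm $O(\sigma)$. Grönwall gives $\|\Delta_k\|_{L^4}=O(\sigma)$. Next,
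$$h(\theta^{(r)})-h(\vartheta^{(r)})=\nabla h(\vartheta^{(r)})\Delta_r+O(\|\Delta_r\|^2),$$
and the matrix $\nabla h(\vartheta^{(r)})=-F+O(\varepsilon)$ is deterministic. Taking expectations in (5) and applying Grönwall gives $\|\mathbb E\Delta_k\|=O(\sigma^2)$.

*Linearization.* Let $\zeta_r^0=g(0,Z^{(r)})-h(0)$, and define $\xi_0=0$ and $\xi_{k+1}=(I-\gamma F)\xi_k+\gamma\zeta_k^0$. Then
$$\Delta_k-\xi_k=-\gamma F\sum_{r<k}(\Delta_r-\xi_r)+\gamma\sum_{r<k}O\big(\varepsilon\|\Delta_r\|+\|\Delta_r\|^2\big)+\gamma\sum_{r<k}(\zeta_r-\zeta_r^0).$$
The second term has $L^2$ norm $O(\sigma\eta)$. So does the third, because its summands are martingale differences with $L^2$ norm $O(\|\theta^{(r)}\|_{L^2})=O(\eta)$. Hence $\|\Delta_k-\xi_k\|_{L^2}=O(\sigma\eta)$.

*Expansion of the loss.* We have $\nabla L(\vartheta^{(t)})=O(\varepsilon)$ and $\nabla^2L(\vartheta^{(t)})=H+O(\varepsilon)$. Therefore
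$$\begin{aligned}\mathbb EL(\theta^{(t)})-L(\vartheta^{(t)})&=\nabla L(\vartheta^{(t)})^\top\mathbb E\Delta_t+\tfrac12\mathbb E\big[\Delta_t^\top\nabla^2L(\vartheta^{(t)})\Delta_t\big]+O(\sigma^3)\\&=\tfrac12\mathbb E[\xi_t^\top H\xi_t]+O(\sigma^2\eta).\end{aligned}$$
Finally $\xi_t=\gamma\sum_{r<t}W_r\zeta^0_{t-1-r}$, where the $\zeta^0_r$ are independent and centered with covariance $\Sigma+O(\varepsilon)$. This gives (4). ∎

The bounds on $\vartheta^{(k)}$, $\Delta_k$, $\mathbb E\Delta_k$ and $\Delta_k-\xi_k$ are preserved by averaging over $k$. So (4) also holds for averaged iterates, with each $W_r$ replaced by a polynomial in $F$ whose coefficients depend only on $\gamma$, $r$ and $t$.

### B.2 Proof of Proposition 1

Apply Lemma 2 with $g=\nabla\log p_\theta$ and $f=\log(p/p_\theta)$. Then $F=\Sigma=H=S^*S$ and $\ell_t-\ell_0=\mathbb EL(\theta^{(t)})$. Moreover $\varepsilon\le M\sqrt\gamma$ and $h(0)=-\nabla L(0)=\sqrt\gamma\,S^*\psi$.

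Since $SW_rS^*=K(I-\gamma K)^r$, we get $Sv_t=\sqrt\gamma\,(I-(I-\gamma K)^t)\psi$. Equations (3) and (4) become
$$\ell_0-\ell_t=\frac\gamma2\big\langle\psi,(I-(I-\gamma K)^{2t})\psi\big\rangle-\frac{\gamma^2}2\sum_{r<t}\operatorname{tr}\big[K^2(I-\gamma K)^{2r}\big]+O(\gamma^{3/2}).$$
Thus, uniformly over $u=\gamma t\le\tau$,
$$\frac{\ell_0-\ell_t}\gamma=\tfrac12\langle\psi,(I-e^{-2uK})\psi\rangle-\tfrac14\operatorname{tr}\big[K(I-e^{-2uK})\big]+O(\sqrt\gamma).\tag{6}$$

It remains to control late times. We have $\ell_0-\ell_t\le\ell_0\le M^2\gamma$, since KL is at most $\chi^2$. As $h=-\nabla L$, and $g$ and $\nabla^2L$ are bounded, Taylor's formula gives $\ell_{t+1}\le\ell_t+O(\gamma^2)$ for all $t$. Hence $|\ell_0-\ell_t|=O(\gamma(1+\gamma t))$, with a constant independent of $\tau$. The terms with $\gamma t>\tau$ therefore contribute $O((1+\tau)e^{-2\tau})$ to $V_\gamma$.

The other terms form a Riemann sum for the integral of (6) against $e^{-2u}$. Let $\gamma\to0$ and then $\tau\to\infty$. The identity $\int_0^\infty e^{-2u}(1-e^{-2uk})\,du=k/(2+2k)$ gives (1). ∎

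## C ANALYSIS OF THE ANCHORED TWIN

In this section we prove Theorem 1. Let $i$ be the target of the intervention, and let $g_j$ be minus the gradient of the loss (2). It equals $\nabla\log p_\theta(z_j\mid z_{<j})$ plus, for each $k\ne j$, the average of $\nabla\log p_\theta(Z_k\mid z_{<k})$ under $p(Z_k\mid z_{<k})$.

### C.1 Population Gradients

For $k\ne i$ we have $p^*(z_k\mid z_{<k})=p(z_k\mid z_{<k})$. The chain rule therefore gives
$$\mathbb E_{p^*}g_i(\theta,Z)=\mathbb E_{p^*}\nabla\log p_\theta(Z)\quad\text{for all }\theta.\tag{7}$$
So copy $i$ has the same iterates $\vartheta^{(t)}$ as the model.

At $\theta=0$ the averaged terms vanish, so $g_j(0,\cdot)=Q_js$. For $j\ne i$, this function has conditional mean zero given $Z_{<j}$ under $p^*$. So copy $j$ never moves.

The twin thus agrees with $p^*$ in every factor but the $i$-th, and
$$\ell_t^{\mathrm{twin}}=\mathbb E_{p^*}\log\frac{p^*(Z_i\mid Z_{\mathrm{pa}(i)})}{p_{\vartheta^{(t)}}(Z_i\mid Z_{\mathrm{pa}(i)})}.$$
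Apply the chain rule for KL to $Z_{\mathrm{pa}(i)}$, then $Z_i$, then the remaining variables. It shows that the right side equals $\mathrm{KL}(p^*\|p_{\vartheta^{(t)}})-\mathrm{Int}(\vartheta^{(t)})$. This proves (a).

### C.2 Stochastic Gradients

Let $f_j(\theta,z)=\log p(z_j\mid z_{\mathrm{pa}(j)})-\log p_\theta(z_j\mid z_{\mathrm{pa}(j)})$. Then
$$\mathrm{KL}(p^*\|\tilde p_{\theta_1,\dots,\theta_n})=\ell_0+\sum_j\mathbb E_{p^*}f_j(\theta_j,Z),$$
so we may apply Lemma 2 to each pair $(g_j,f_j)$ separately. Its assumptions hold by Lemma 1.

Equation (7) holds for every copy when $p^*=p$, so $F=S^*S$. We also have $\Sigma=S^*Q_jS$ and $H=S^*P_jS$. Put $A_r=SW_rS^*=K(I-\gamma K)^r$. The trace in (4) is $\|P_jA_rQ_j\|_{\mathrm{HS}}^2$ for copy $j$, and $\|A_r\|_{\mathrm{HS}}^2$ for the original model.

The map $\Pi(A)=\sum_jP_jAQ_j$ is an orthogonal projection for the Hilbert–Schmidt inner product, and its summands are orthogonal. Using (a) for the population terms, we obtain
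$$\ell_t-\ell_t^{\mathrm{twin}}=\mathrm{Int}(\vartheta^{(t)})+\frac{\gamma^2}2\sum_{r<t}\|A_r-\Pi(A_r)\|_{\mathrm{HS}}^2+O\big(\gamma^2t(\varepsilon+\sqrt\gamma)\big).$$
This proves (b) with $c=0$. The same computation applies to averaged iterates.

Suppose now that $K$ is not modular, and let $\rho=\|K-\Pi(K)\|_{\mathrm{HS}}$. If $\rho$ were zero, taking adjoints would give $K=\sum_jQ_jKP_j$. Then $P_jKQ_j=P_jKP_j$, and so $K=\Pi(K)=\tilde K$. Hence $\rho>0$.

Since $\gamma\|K\|\le1$, we have $\|A_r-K\|_{\mathrm{HS}}\le\gamma r\|K\|\,\|K\|_{\mathrm{HS}}$. So $\|A_r-\Pi(A_r)\|_{\mathrm{HS}}\ge\rho/2$ whenever $\gamma r\le u_0:=\rho/(2\|K\|\,\|K\|_{\mathrm{HS}})$. At least $t\min(1,u_0/\tau)$ of the indices $r<t$ satisfy this condition. We may therefore take $c=\frac{\rho^2}8\min(1,u_0/\tau)>0$. ∎

## D ANALYSIS OF THE PLAIN TWIN

### D.1 Pinching

The following lemma uses only that the $P_i$ are mutually orthogonal projections.

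**Lemma 3.** *Let $K$ be positive semidefinite of finite rank.*

*(i) Let $A=\lambda I+\lambda'K$ be positive definite and let $\tilde A$ be the restriction of $\lambda I+\lambda'\tilde K$ to $\mathcal T_i$. Then $\langle\psi,\tilde A^{-1}\psi\rangle\le\langle\psi,A^{-1}\psi\rangle$ for all $\psi\in\mathcal T_i$.*

*(ii) Let $v(0)=v'(0)=0$ and $v''\ge2\nu>0$ on $[0,\|K\|]$. Then $\operatorname{tr}v(K)\ge\operatorname{tr}v(\tilde K)+\nu\|K-\tilde K\|_{\mathrm{HS}}^2$.*

*Proof.* (i) We have $\langle\psi,A^{-1}\psi\rangle=\sup_f\,[2\langle\psi,f\rangle-\langle f,Af\rangle]$. Restrict the supremum to $\mathcal T_i$, where $A$ and $\tilde A$ have the same quadratic form.

(ii) Choose an orthonormal eigenbasis $(u_a)$ of $\tilde K$, with eigenvalues $k_a$, such that each $u_a$ lies in some $\mathcal T_i$ or is orthogonal to all of them. Taylor's inequality gives
$$v(K)\succeq v(k_a)I+v'(k_a)(K-k_aI)+\nu(K-k_aI)^2 .$$
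Evaluate the quadratic forms at $u_a$. The middle term vanishes: either $u_a\in\mathcal T_i$ and $\langle u_a,Ku_a\rangle=k_a$, or $k_a=0$ and $v'(k_a)=0$. The last term is $\nu\|(K-\tilde K)u_a\|^2$. Sum over $a$. ∎

### D.2 Proof of Theorem 3

(a) Let $B=(I+K)^{-1}$, so that $KB=I-B$. Using (1) and $2C=K_*^2+2K_*$,
$$\begin{aligned}8\,\mathbb EV(K,\psi)&=\operatorname{tr}(K_*^2KB)+2\operatorname{tr}(K_*KB)-\operatorname{tr}(K^2B)\\&=\operatorname{tr}K_*^2-\operatorname{tr}\big[(K-K_*)B(K-K_*)\big].\end{aligned}$$
All traces are finite because $0\preceq K_*\preceq C$ and $\operatorname{tr}C=\mathbb E\|\psi\|^2<\infty$.

(b) Take an orthonormal eigenbasis $(e_a)$ of $C$, with eigenvalues $c_a=\kappa_a+\kappa_a^2/2$, where $\kappa_a=0$ on the null space. Choose each $e_a$ with $c_a>0$ in some $\mathcal T_i$.

A model with $d$ parameters has $K=\sum_bk_b\,u_b\otimes u_b$ with at most $d$ orthonormal vectors $u_b$. Put $w_{ab}=\langle e_a,u_b\rangle^2$ and $w_a=\sum_bw_{ab}$. Then $\sum_aw_{ab}=1$, $w_a\le1$ and $\sum_aw_a\le d$. Therefore
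$$8\,\mathbb EV=\sum_{a,b}w_{ab}\frac{2c_ak_b-k_b^2}{1+k_b}=\sum_{a,b}w_{ab}\Big(\kappa_a^2-\frac{(k_b-\kappa_a)^2}{1+k_b}\Big)\le\sum_aw_a\kappa_a^2\le\sum_{a\le d}\kappa_a^2 .$$
Equality holds for the modular operator $K_d=\sum_{a\le d}\kappa_a\,e_a\otimes e_a$. When $c_a>0$, the function $e_a=\mathbb E[\langle\psi,e_a\rangle\psi]/c_a$ is bounded. By Lemma 1, $K_d$ is the kernel of a causal model with $d$ parameters.

If $\kappa_d>\kappa_{d+1}$, equality forces $w_a=1$ for $a\le d$ and $w_a=0$ otherwise. It also forces $k_b=\kappa_a$ whenever $w_{ab}>0$. Hence $K=K_d$.

(c) By (a) and (b), the supremum over all models is $\frac18\operatorname{tr}K_*^2$. The second inequality follows from (a) and $B\succeq I/(1+\|K\|)$. The first holds because $K\mapsto\tilde K$ is an orthogonal projection that fixes $K_*$. ∎

### D.3 Proof of Theorem 2

(a) The first term of (1) is $\frac14\|\psi\|^2-\frac14\langle\psi,(I+K)^{-1}\psi\rangle$. By Lemma 3(i), it does not decrease when $K$ is replaced by $\tilde K$. For the second term, apply Lemma 3(ii) to $v(k)=k^2/(1+k)$, for which $v''(k)=2/(1+k)^3$.

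(b) Write $K=\sum_{a\le r}k_a\,e_a\otimes e_a$, with orthonormal bounded $e_a$, each in some $\mathcal T_i$. Let $\psi$ be uniform over the $r$ functions $\sqrt{r(k_a+k_a^2/2)}\,e_a$, or $\psi=0$ if $K=0$. Then $C=K+K^2/2$, so $K_*=K$. Theorem 3(a) gives $\mathbb EV(K',\psi)<\mathbb EV(K,\psi)$, so the strict inequality holds for some value of $\psi$. ∎

### D.4 Episodes of Fixed Length

For $T=\lfloor\tau/\gamma\rfloor$, summing (6) gives the limiting speed
$$\tfrac12\langle\psi,m(K)\psi\rangle-\tfrac14\operatorname{tr}v(K),\qquad m(k)=\int_0^\tau(1-e^{-2uk})\,du,\quad v(k)=k\,m(k).$$
We have $m'>0$, $m''<0$, $v'(k)=\tau(1-e^{-2\tau k})\ge0$ and $v''>0$.

**Non-modular kernels are dominated.** Let $K'=m^{-1}(\sum_iP_i\,m(K)P_i)$. It is modular and has finite rank, and its range consists of bounded functions. So it is the kernel of a causal model. For $\psi\in\mathcal T_i$, it has the same first term as $K$.

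The function $v\circ m^{-1}$ and its derivative vanish at zero, and its second derivative is $(v''m'-v'm'')/(m')^3>0$. Lemma 3(ii), applied to $m(K)$, gives $\operatorname{tr}v(K')<\operatorname{tr}v(K)$ unless $m(K)$ is modular. In that case $K$ is modular too.

**Modular kernels are undominated.** Let $K$ be modular, with orthonormal eigenbasis $(e_a)$ and eigenvalues $k_a$. As in D.3, choose a law of $\psi$ for which $Ce_a=c_ae_a$ with $c_a=v'(k_a)/(2m'(k_a))$. The average speed of any kernel $K'$ is
$$\sum_a\langle e_a,\chi_a(K')e_a\rangle,\qquad\chi_a=\tfrac12c_am-\tfrac14v .$$
Each $\chi_a$ is strictly concave with its maximum at $k_a$. The sum is therefore maximal only when $K'e_a=k_ae_a$ for all $a$, that is, when $K'=K$. ∎

### D.5 Proof of Proposition 2

Use the standardized noises $N=(N_1,\dots,N_n)$ of the reference equations as coordinates. The model is $\mathcal N(R\theta,I)$ for some matrix $R$. The transfer distribution is $\mathcal N(\mu,I)$, with $\mu$ supported on block $i$. The components of $N_j$ lie in $\mathcal T_j$, so $K$ is the matrix $RR^\top$ and $P_j$ is the projection on block $j$. The twin is $\mathcal N(\sum_jP_jR\theta_j,I)$, with kernel $\tilde K$.

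Put $J=\gamma K$. Under SGD the mean $\mu_t=R\theta^{(t)}$ follows $\mu_{t+1}=\mu_t+J(N^{(t)}-\mu_t)$. Hence
$$2\ell_t=\|(I-J)^t\mu\|^2+\sum_{r<t}\operatorname{tr}\big[J^2(I-J)^{2r}\big].$$
With $b=\sqrt\beta$ and $v(x)=x^2/(1-\beta(1-x)^2)$, summing the geometric series gives
$$2\sum_t\beta^t\ell_t=\frac12\sum_\pm\mu^\top\big(I\pm b(I-J)\big)^{-1}\mu+\frac\beta{1-\beta}\operatorname{tr}v(J).$$
Since $0\preceq J\preceq2I$, both matrices $I\pm b(I-J)$ are positive definite. By Lemma 3(i), the first sum does not increase when we pass to the twin. Moreover
$$v(x)=-\frac1{b^2}+\frac{(1-1/b)^2}{2(1-b(1-x))}+\frac{(1+1/b)^2}{2(1+b(1-x))},$$
so $v''>0$ on $[0,2]$. By Lemma 3(ii), the trace term decreases strictly unless $K=\tilde K$. ∎

## E UNIQUENESS OF THE STRUCTURE

We first show that the subspaces $\mathcal T_i$ determine the causal structure, and then prove Theorem 4. All $\sigma$-algebras are taken up to null sets. Write $\mathcal F_A=\sigma(Z_A)$, and let $\mathcal G_i$ be the $\sigma$-algebra generated by the functions in $\mathcal T_i$.

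**Lemma 4.** *(i) $\mathcal F_A\cap\mathcal F_B=\mathcal F_{A\cap B}$. In particular, $\mathcal F_A\subseteq\mathcal F_B$ implies $A\subseteq B$.*

*(ii) $\mathcal G_i=\mathcal F_{\mathrm{fa}(i)}$, and some function of $Z_i$ alone is not orthogonal to $\mathcal T_i$.*

*(iii) For $j\ne i$, we have $j\in\mathrm{pa}(i)$ if and only if $\mathcal T_j$ is not orthogonal to $L^2(\mathcal G_i\cap\mathcal G_j)$.*

*Proof.* (i) The reference has the same null sets as a product probability measure. Under a product measure, conditioning on $Z_A$ and then on $Z_B$ is the same as conditioning on $Z_{A\cap B}$. This gives the first claim. The second follows because no variable is constant.

(ii) Choose a set $D$ with $0<p(Z_i\in D)<1$, and let
$$f=\mathbf 1_D(Z_i)-p(Z_i\in D\mid Z_{\mathrm{pa}(i)})\in\mathcal T_i .$$
Because the density is positive, $f$ is almost surely nonzero, and it is positive exactly when $Z_i\in D$. So $\{Z_i\in D\}\in\mathcal G_i$. For $U\in\mathcal F_{\mathrm{pa}(i)}$, the function $f\mathbf 1_U$ lies in $\mathcal T_i$ and is nonzero exactly on $U$. So $U\in\mathcal G_i$. This proves $\mathcal F_{\mathrm{fa}(i)}\subseteq\mathcal G_i$, and the reverse inclusion holds by definition. Finally $\langle f,\mathbf 1_D(Z_i)\rangle=\|f\|^2>0$.

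(iii) We have $\mathcal G_i\cap\mathcal G_j=\mathcal F_{\mathrm{fa}(i)\cap\mathrm{fa}(j)}$. If $j\notin\mathrm{pa}(i)$, this is contained in $\mathcal F_{\mathrm{pa}(j)}$, which gives orthogonality. Otherwise it contains $\sigma(Z_j)$, and (ii) applies. ∎

**Proof of Theorem 4.** Primes denote the objects attached to the candidate structure. We use two observations.

First, for bounded nonzero $\psi\in\mathcal H$, the kernel $\psi\otimes\psi$ is modular for the candidate if and only if $\psi$ lies in some $\mathcal T'_j$. Indeed, the rank of $\sum_jP'_j\psi\otimes P'_j\psi$ is the number of nonzero $P'_j\psi$.

Second, if every bounded element of $\mathcal T_i$ lies in some $\mathcal T'_j$, then $\mathcal T_i\subseteq\mathcal T'_j$ for a single $j$. Indeed, a real vector space is not a finite union of proper subspaces, and bounded elements are dense in $\mathcal T_i$.

(a) Suppose that $G'$ contains $G$. Then $\mathrm{pa}'(i)$ contains $\mathrm{pa}(i)$, and by acyclicity it contains no descendant of $i$ in $G$. The Markov property gives $\mathcal T_i\subseteq\mathcal T'_i$, and we apply Theorem 2(a) to $G'$.

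Conversely, suppose that the twin along $G'$ is never slower. Let $\psi\in\mathcal T_i$ be bounded and nonzero. By Theorem 3(a), the unique maximizer of $V(\cdot,\psi)$ is a positive multiple of $\psi\otimes\psi$, which is a kernel by Lemma 1. Its twin along $G'$ must have the same kernel. The two observations give $\mathcal T_i\subseteq\mathcal T'_j$ for some $j$, and Lemma 4 gives $\mathrm{fa}(i)\subseteq\mathrm{fa}'(j)$. If $j\ne i$, then $i\in\mathrm{pa}'(j)$, so every function of $Z_i$ is orthogonal to $\mathcal T'_j$ and hence to $\mathcal T_i$. This contradicts Lemma 4(ii). So $j=i$ and $\mathrm{pa}(i)\subseteq\mathrm{pa}'(i)$.

(b) By Theorem 2, the two structures have the same modular kernels. The observations show that each $\mathcal T_i$ lies in some $\mathcal T'_j$, and conversely. Within each family the subspaces are nonzero and mutually orthogonal. Hence $m=n$ and, after relabeling, $\mathcal T_i=\mathcal T'_i$. Lemma 4(iii) gives $G'=G$. Finally, $\mathrm{sur}(i)$ is the intersection of the sets $\mathrm{fa}(k)$ that contain $i$. Therefore
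$$\sigma(Z_{\mathrm{sur}(i)})=\bigcap_{k:\,i\in\mathrm{fa}(k)}\mathcal G_k=\sigma(Z'_{\mathrm{sur}(i)}).\qquad∎$$
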